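# Semiparametric Efficiency in Threshold Regression with an Unknown Border

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression changes regime when $q\le z'\theta+\gamma(s)$, where $s$ is a scalar and the unknown function $\gamma$ has $\nu\ge2$ bounded derivatives. We determine how well $\theta$ can be estimated from $n$ independent observations with a regular design, when the threshold effect is of order $n^{-\epsilon}$ and $0\le\epsilon<1/2$. With $N=n^{1-2\epsilon}$, the minimax rate of convergence is $N^{(2\nu+1)/(2\nu+2)}$. An asymptotically normal estimator attains this rate and gives valid Wald inference for fixed and shrinking effects alike. For shrinking effects and homoskedastic Gaussian errors, we obtain the exact asymptotic minimax variance. Its inverse is an explicit design matrix times a universal constant, which we characterize as the value of a game in which one forecasts the position of the border. One-step estimators come arbitrarily close to the bound.

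*Keywords:* threshold regression, sample splitting, efficiency bound, exact minimax risk.

*JEL Classifications:* C13, C14, C21, C24.

## 1 Introduction

We consider the regression

$$y_i=x_i'\beta+x_i'\delta\cdot\mathbf 1[q_i\le z_i'\theta+\gamma(s_i)]+u_i,\qquad i=1,\dots,n,\tag{1}$$

whose border has a linear part $z'\theta$ and an unknown smooth part $\gamma(s)$. Without $z_i$, this is the nonparametric threshold model of Lee and Wang (2018, 2023). With a constant $\gamma$, it is the index model of Seo and Linton (2007).

The coefficient $\theta$ measures what moves the border. If $z_i$ is a period dummy, $\theta$ is the distance by which a border of unknown shape has shifted. In the tipping model of Card, Mas and Rothstein (2008), it can be the effect of attitudes on the tipping point, with a flexible control for another characteristic.

When $z'\theta+\gamma(s)$ is a conditional mean, the rate and the efficiency bound for $\theta$ are classical (Robinson, 1988; Chamberlain, 1992). We obtain their counterparts when it is a threshold. The usual calculation is unavailable because the likelihood of (1) is discontinuous in $\theta$.

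Let $\delta=c_0n^{-\epsilon}$ and $N=n^{1-2\epsilon}$, and let $\gamma$ have $\nu\ge2$ bounded derivatives. For independent observations and scalar $s_i$, under the regularity conditions of Section 2, there are three results.

First, the optimal rate for $\theta$ is

$$r_n=N^{(2\nu+1)/(2\nu+2)}.$$

For a twice differentiable border this is $N^{5/6}$. In comparison, the local constant estimator of Lee and Wang (2023) converges at rate $N^{1/2}$ at its optimal bandwidth, the optimal rate for the curve is $N^{2/3}$, and a parametric threshold is estimable at rate $N$. Not knowing $\gamma$ therefore costs a power of $N$, even when $z_i$ is independent of $s_i$.

Second, the optimal rate is attained with a normal limit and the ordinary sandwich variance. The procedure does not use $\epsilon$, covers the fixed effect $\epsilon=0$, and allows heteroskedasticity.

Third, and mainly, we find the exact efficiency bound for $\epsilon>0$ and homoskedastic Gaussian errors. Averaging the likelihood over a prior for $\gamma$ makes it differentiable in $\theta$. The resulting score is asymptotically a kernel-weighted sum of residuals, and its kernel is the posterior density of the border. The information about $\theta$ is thus proportional to the expected squared $L^2$ norm of that density. Minimizing over priors gives the bound. The dual problem is to forecast the border under the quadratic scoring rule, and its near-optimal solutions give nearly efficient estimators.

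For parametric thresholds, least squares has nonnormal limits (Chan, 1993; Hansen, 2000; Yu and Fan, 2021; Lee, Liao, Seo and Shin, 2021). Smoothing the indicator restores normality at some cost in rate (Seo and Linton, 2007; Mukherjee et al., 2020). Our estimator combines this smoothing with Robinson's centering, and in (1) the smoothing has no cost in rate. Yu (2012, 2015) develops efficiency theory for a threshold point and shows that it can be estimated adaptively. Adaptation fails here because the nuisance function is inside the indicator.

The exponent in $r_n$ is known for integrals of an image or support boundary (Korostelev and Tsybakov, 1993, Ch. 8; Reiß and Selk, 2017; Reiß and Wahl, 2019). From that work we take the idea of correcting a pilot estimate with the data in a thin strip. Its lower bounds do not apply to $\theta$, because they would perturb the border separately at each value of $z$, which (1) forbids. To our knowledge, neither the minimax rate nor an efficiency bound for $\theta$ has been obtained before.

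Section 2 gives the assumptions and the estimator, and Section 3 states the main results. Section 4 extends the Wald inference to random fields of finite range and lists what remains open. Proofs are collected in the Appendix.

## 2 Partially Linear Threshold Regression

Let $f(q,s|z)$ be the conditional density of $(q_i,s_i)$ given $z_i\in\mathbb R^k$. With $Q$ as below, put $\sigma^2=E[u_i^2\mid |q_i|>Q]$ and

$$A(q,s,z)=\sigma^{-2}E[(c_0'x_i)^2\mid q_i=q,s_i=s,z_i=z]\,f(q,s|z).$$

**Assumption A**

(i) The vectors $(x_i,z_i,q_i,s_i,u_i)$ are i.i.d., with a law that does not depend on $n$ or $(\theta,\gamma)$. Both $x_i$ and $z_i$ are bounded, $s_i\in[0,1]$, and $Var(z_i)$ is positive definite.

(ii) $\delta=c_0n^{-\epsilon}$, where $c_0\ne0$ and $0\le\epsilon<1/2$.

(iii) For an integer $\nu\ge2$, $(\theta,\gamma)$ lies in $\mathcal P=\{|\theta|\le B,\ \|\gamma\|_\infty\le B,\ \|\gamma^{(\nu)}\|_\infty\le L\}$. The last condition means that $\gamma^{(\nu-1)}$ is $L$-Lipschitz.

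(iv) For a known $Q\ge(B+1)(1+\sup|z_i|)$, the matrices $E[x_ix_i'\mathbf 1[q_i>Q]]$ and $E[x_ix_i'\mathbf 1[q_i<-Q]]$ are positive definite.

(v) $f$ is bounded. On $[-Q,Q]\times[0,1]$, $A$ is bounded away from zero and Lipschitz in $(q,s)$, uniformly in $z$.

(vi) Given $(x_i,z_i,q_i,s_i)$, $u_i$ has mean zero and variance at least $c$, and $\exp(cu_i^2)$ has mean at most $C$, for constants $c,C>0$.

Condition (iv) keeps the border inside the support of $q_i$. The regressors $x_i$ may share components with $z_i$.

Let $E_z$ denote expectation over the marginal law of $z_i$, and let $A_0(s,z)=A(z'\theta+\gamma(s),s,z)$. The design along the border is summarized by

$$a(s)=E_z[A_0],\qquad m(s)=\frac{E_z[zA_0]}{a(s)},\qquad \Sigma(s)=\frac{E_z[(z-m(s))(z-m(s))'A_0]}{a(s)}.$$

Uniformly over $\mathcal P$, these functions are bounded and Lipschitz, and $a$ and the eigenvalues of $\Sigma$ are bounded away from zero.

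To estimate $\theta$, set aside a fraction $\varrho\in(0,1)$ of the data and divide it into four pilot samples of size $n_1$. The main sample holds the other $n_2$ observations. Each of the following steps uses its own pilot sample.

*Step 1.* Compute $\tilde\beta$ and $\tilde\beta+\tilde\delta$ by least squares on $\{q_i>Q\}$ and $\{q_i<-Q\}$, and let $\tilde\sigma^2$ be the pooled residual variance. Define

$$e_i=x_i'\tilde\delta\,(y_i-x_i'\tilde\beta)/\tilde\sigma^2,\qquad d_i=(x_i'\tilde\delta)^2/\tilde\sigma^2,\qquad \bar h=1/\lceil(n|\tilde\delta|^2)^{1/(\nu+1)}\rceil,\qquad \bar w=\bar h^\nu.$$

*Step 2.* Let $(\bar\theta,\bar\gamma)$ maximize $\sum_i(e_i-d_i/2)\mathbf 1[q_i\le z_i'\theta_1+\gamma_1(s_i)]$, which is least squares. Here $\theta_1\in\bar w\mathbb Z^k$. On each interval $[j\bar h,(j+1)\bar h)$, $\gamma_1$ is a polynomial in $s/\bar h-j$ of degree below $\nu$, with coefficients in $\bar w\mathbb Z$. Both $|\theta_1|$ and $\|\gamma_1\|_\infty$ are at most $B+1$. Put $\bar v_i=q_i-z_i'\bar\theta-\bar\gamma(s_i)$.

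*Step 3.* Divide $[0,1]$ into bins of length $b_n=1/\lceil n^{1/4}\rceil$. In each bin, use the observations with $|\bar v_i|\le b_n$ to compute $\tilde a=n_2\sum d_i/(2n_1b_n^2)$, and the $d_i$-weighted mean $\tilde m$ and variance $\tilde\Sigma$ of $z_i$.

*Step 4.* Set

$$\tilde\theta=\bar\theta+\Big(\frac{n_1}{n_2}\int_0^1\tilde a\tilde\Sigma\,ds\Big)^{-1}\sum_i(z_i-\tilde m(s_i))\,e_i\,\mathbf 1[|\bar v_i|\le\bar w\log^2n].$$

The final step uses the main sample. Fix $T\ge1$. Starting from $\bar s_1=0$, form consecutive blocks $\mathcal B_j=[\bar s_j,\bar s_j+Th_j)$, where

$$h_j=(L\tilde a(\bar s_j))^{-1/(\nu+1)},\qquad w_j=Lh_j^\nu,$$

and drop the incomplete last block. Let $P_j$ be the $L^2(\mathcal B_j)$ projection of $\bar\gamma$ on polynomials of degree below $\nu$. For $s_i\in\mathcal B_j$, put

$$t_i=\frac{s_i-\bar s_j}{h_j},\qquad v_i=\frac{q_i-z_i'\tilde\theta-P_j(s_i)}{w_j},\qquad \tilde z_i=z_i-\tilde m(\bar s_j).$$

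For a function $F$, let $Y_j(F)=\sum_{s_i\in\mathcal B_j}e_iF(t_i,v_i)$, and let $Y_j^{-i}$ omit observation $i$.

A *rule* on $[0,T]$ is a data-dependent kernel

$$\phi(t,v;Y)=\sum_{l=1}^M\Phi_l\big(Y(f_1),\dots,Y(f_M)\big)f_l(t,v).$$

Here the $\Phi_l$ are bounded with two bounded derivatives, and the $f_l$ are continuously differentiable with $|f_l|+|\partial_vf_l|\le Ce^{-|v|}$. Given a rule, and with $j$ the block of observation $i$, define

$$\psi_i=w_j^{-1}\tilde z_ie_i\,\phi(t_i,v_i;Y_j^{-i}),\qquad H=\sum_iw_j^{-2}\tilde z_i\tilde z_i'e_i\,\partial_v\phi(t_i,v_i;Y_j^{-i}),$$

$$\hat\theta=\tilde\theta+H^{-1}\sum_i\psi_i,\qquad \hat V=H^{-1}\Big(\sum_i\psi_i\psi_i'\Big)H^{-1}.\tag{2}$$

The *logistic rule* has $T=1$ and $\phi=e^v/(1+e^v)^2$. With this rule, (2) takes polynomial time for fixed $k$ and $\nu$, since Step 2 separates over intervals for each $\theta_1$.

## 3 Asymptotic Results

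We begin with the rate and with inference. Throughout, $\ell\in\mathbb R^k$ is a fixed nonzero vector.

**Theorem 1** *Let Assumption A hold and use the logistic rule. Uniformly over $\mathcal P$,*

$$\hat V^{-1/2}(\hat\theta-\theta)\to_d\mathcal N(0,I_k),\qquad \frac{\ell'(\hat\theta-\theta)}{(\ell'\hat V\ell)^{1/2}}\to_d\mathcal N(0,1),\tag{3}$$

*and with probability approaching one the eigenvalues of $r_n^2\hat V$ lie in a fixed compact subset of $(0,\infty)$.*

No undersmoothing is needed. The bias of $\bar\gamma$ depends only on $s$, so centering $z_i$ removes its effect.

The efficiency bound involves a limit experiment. For a bounded random continuous function $g$ on $[0,T]$, observe

$$Y(dt,dv)=\mathbf 1[v\le g(t)]\,dt\,dv+W(dt,dv),\tag{4}$$

where $W$ is Gaussian white noise independent of $g$. Let $\rho(t,\cdot)$ be the conditional density of $g(t)$ given $Y$, and define

$$J_T(g)=E\int_0^T\!\!\int_{\mathbb R}\rho(t,v)^2\,dv\,dt,$$

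with $J_T(g)=\infty$ if there is no such density. Let $\mathcal G_T=\{g:\|g^{(\nu)}\|_\infty\le1,\ \|g\|_\infty\le T^{\nu+1}\}$ and

$$\kappa_\nu=\liminf_{T\to\infty}\frac1T\inf_g J_T(g),$$

where the infimum is over random elements of $\mathcal G_T$. This number depends only on $\nu$. The efficient information turns out to be

$$\mathcal I(\theta,\gamma)=\kappa_\nu\mathcal D_L,\qquad \mathcal D_L=L^{-1/(\nu+1)}\int_0^1a(s)^{(2\nu+1)/(\nu+1)}\,\Sigma(s)\,ds.\tag{5}$$

**Theorem 2** *We have $0<\kappa_\nu<\infty$. Let Assumption A hold with $u_i\sim\mathcal N(0,\sigma^2)$ independent of the covariates. Let $(\theta_0,\gamma_0)$ satisfy the inequalities defining $\mathcal P$ strictly, put $L_0=L-\|\gamma_0^{(\nu)}\|_\infty$, and let $\mathcal U$ be any sup-norm neighborhood of $(\theta_0,\gamma_0)$ in $\mathcal P$. Then*

$$\lim_{R\to\infty}\liminf_{n\to\infty}\inf_{\check\theta}\sup_{(\theta,\gamma)\in\mathcal U}E\min\{r_n^2(\ell'\check\theta-\ell'\theta)^2,R\}\tag{6}$$

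*is positive. If $\epsilon>0$, it is at least $\ell'(\kappa_\nu\mathcal D_{L_0})^{-1}\ell$, evaluated at $(\theta_0,\gamma_0)$. The infimum includes estimators that know $\beta$, $\delta$, $\sigma$ and the law of the covariates.*

Thus $r_n$ is the minimax rate for every $\epsilon\in[0,1/2)$. The next theorem shows that the constant in (5) can be approached, and it does not require Gaussian errors.

**Theorem 3** *Let Assumption A hold with $\epsilon>0$ and $E[u_i^2|x_i,z_i,q_i,s_i]=\sigma^2$. For every $\eta>0$ there are $\varrho$, $T$ and a rule $\phi$ such that, uniformly over $\mathcal P$, (3) holds and*

$$P\big(r_n^2\hat V\preceq(1+\eta)\,\mathcal I(\theta,\gamma)^{-1}\big)\to1.$$

*These choices depend only on $\eta$ and on the constants in Assumption A other than $\epsilon$.*

**Corollary 1** *Let Assumption A hold with $\epsilon>0$ and the Gaussian errors of Theorem 2. Then*

$$\lim_{R\to\infty}\lim_{n\to\infty}\inf_{\check\theta}\sup_{(\theta,\gamma)\in\mathcal P}E\min\Big\{\frac{r_n^2(\ell'\check\theta-\ell'\theta)^2}{\ell'\mathcal I(\theta,\gamma)^{-1}\ell},R\Big\}=1,$$

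*where the inner limit may be read as either the lower or the upper limit.*

As in partially linear mean regression, (5) involves the variance of $z_i$ given $s_i$, here taken along the border. The design enters through a power of $a(s)$ larger than one, because extra observations both supply signal and locate the border more precisely. The smoothness radius $L$ also enters, as it does in Pinsker's (1980) bound. Like that bound, (5) is a minimax statement and may be beaten on smaller classes of borders.

## 4 Extension and Concluding Remarks

Lee and Wang (2018) found that weak spatial dependence does not affect the limit distribution of their threshold estimator. The same holds here for dependence of finite range.

**Theorem 4** *In Assumption A, replace independence by the following conditions. The observations are identically distributed and indexed by points of $\mathbb Z^2$. Groups of observations more than a fixed distance $m_0$ apart are independent, and the five subsamples are more than $m_0$ apart. For $i\ne j$, the density of $(q_i,q_j)$ given $(z_i,s_i,z_j,s_j)$ is uniformly bounded. Then the conclusion of Theorem 1 holds.*

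Several questions remain open. We have no closed form for $\kappa_\nu$, and the rule in Theorem 3 comes from a minimax theorem rather than an explicit formula. The estimators take $\nu$ and $L$ as given. We have not found the exact constant under a fixed effect, heteroskedasticity or dependence. The proof of the exact bound also uses that $s_i$ is a scalar.

## A Appendix

Write $h=N^{-1/(\nu+1)}$ and $w=h^\nu$, so that $Nhw=1$ and $r_n^{-2}=w^2h$. Since $\nu\ge2$, we have $w\le h^2$, $N^{-1/2}\le h^{3/2}$ and $n^{-1/4}\le h^{3/4}$. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they may depend on $\varrho$, $T$ and $\phi$. Statements about the estimator are uniform over $\mathcal P$, and "w.p.a.1" means with probability approaching one. For a function of $(t,v)$, $\|\cdot\|$ is the $L^2([0,T]\times\mathbb R)$ norm.

**Lemma A.1** *Under Assumption A, the following hold w.p.a.1.*

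*(a) For an observation outside the first pilot sample, $|e_i|\le C|\delta|(|u_i|+|\delta|)$ and, given that sample,*

$$\begin{aligned}nE[d_i|q,s,z]f(q,s|z)&=N\{A(q,s,z)+O(h)\},\\ nE[e_i|q,s,z]f(q,s|z)&=N\{A(q,s,z)\mathbf 1[q\le z'\theta+\gamma(s)]+O(h)\}.\end{aligned}\tag{A.1}$$

*(b) $|\bar\theta-\theta|+\|\bar\gamma-\gamma\|_1\le Cw$ and $\|\bar\gamma-\gamma\|_\infty\le Cw\log n$.*

*(c) $|n\tilde a/(n_2N)-a|+|\tilde m-m|+|\tilde\Sigma-\Sigma|\le Ch^{3/4}\log n$ on $[0,1]$.*

*(d) $|\tilde\theta-\theta|\le wh^{1/2}\log^2n$.*

*(e) The functions $g_j(t)=(\gamma-P_j)(\bar s_j+h_jt)/w_j$ satisfy $\|g_j^{(\nu)}\|_\infty\le1$ and $\|g_j\|_\infty\le C\log n$. The average of $\|g_j\|_\infty$ over the blocks is at most $C_0T^\nu$, where $C_0$ does not depend on $T$.*

**Proof of Lemma A.1** (a) The Step 1 estimators have errors at most $n^{-1/2}\log n$ w.p.a.1. Relative to $|\delta|$, this is $O(N^{-1/2}\log n)=o(h)$. This gives (a), as well as $\bar h\asymp h$. At each later step we condition on the earlier samples.

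(b) By Taylor's theorem, some candidate $(\theta^*,\gamma^*)$ in Step 2 is uniformly within $Cw$ of the truth. For another candidate $(\theta_1,\gamma_1)$, put

$$D=\int_0^1E_z|z'(\theta_1-\theta^*)+(\gamma_1-\gamma^*)(s)|\,ds.$$

Let $\xi_i$ be its $i$th criterion term minus that of $(\theta^*,\gamma^*)$. By (A.1), $e_i-d_i/2$ has positive conditional mean below the true border and negative conditional mean above it. Together with the tail bound on $u_i$, this gives

$$n_1E\xi_i\le CNw-cND,\qquad n_1E[\xi_i^2e^{|\xi_i|}]\le CND.$$

Chernoff's bound with a small fixed exponent yields

$$P\Big(\sum_i\xi_i\ge0\Big)\le\exp(CNw-cND).$$

Let $\mathbf k$ be the integer vector of coefficient differences between the two candidates. It has $O(1/h)$ entries. Positive definiteness of $Var(z_i)$ and equivalence of norms on polynomials give

$$D\ge c(|\theta_1-\theta^*|+\|\gamma_1-\gamma^*\|_1),\qquad ND\ge c|\mathbf k|_1.$$

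Now $\sum_{\mathbf k}e^{-c|\mathbf k|_1}\le e^{C/h}$ and $Nw=1/h$. A union bound therefore excludes all candidates with $D>C_1w$, for $C_1$ large. This proves the first claim.

Only $O(1)$ values of $\bar\theta$ now remain possible. For each of them, the maximization separates over intervals. Apply the same bound on a single interval, comparing with $\gamma^*$ at that value of $\theta_1$. A polynomial with coefficient difference $\mathbf k$ wins with probability at most $\exp(C-c|\mathbf k|_1)$. Hence $|\mathbf k|_1\le C\log n$ on all intervals w.p.a.1, which is the second claim.

(c) By (A.1), (b) and the Lipschitz condition, the normalized sums in Step 3 have bias $O(b_n+h)$. By Bernstein's inequality, their deviations are $O(\{\log n/(nb_n^2)\}^{1/2})$ in all bins w.p.a.1.

(d) Let $K=\bar w\log^2n$. By (b), the strip $|\bar v_i|\le K$ contains the true border. The sum in Step 4 therefore has mean $n_1N/n$ times

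$$\int_0^1E_z\big[(z-\tilde m)A_0\{K+z'(\theta-\bar\theta)+\gamma-\bar\gamma\}\big]ds+O(hK)=\Big(\int_0^1a\Sigma\,ds\Big)(\theta-\bar\theta)+O(Kh^{3/4}\log n).$$

Its variance is $O(NK)$. With (b) and (c), we obtain $\tilde\theta-\theta=O_p(\sqrt{K/N})=O_p(wh^{1/2}\log n)$.

(e) The derivative bound follows from $w_j=Lh_j^\nu$. The projection reproduces polynomials, and its kernel is bounded by $C/|\mathcal B_j|$. Thus

$$\|g_j\|_\infty\le C\Big\{T^\nu+\frac1{w|\mathcal B_j|}\int_{\mathcal B_j}|\bar\gamma-\gamma|\Big\},$$

with $C$ independent of $T$. Now apply (b). ■

Let $\Psi_j$, $H_j$ and $\Xi_j$ be the contributions of block $j$ to $\sum\psi_i$, $H$ and $\sum\psi_i\psi_i'$. Put $\Delta=\theta-\tilde\theta$ and $\Sigma_j=\Sigma(\bar s_j)$.

In the next lemma and in the proofs of Theorems 1 and 3, we condition on the pilot samples and on the block to which each main observation belongs. The blocks are then independent, and the observations within a block are i.i.d. Let block $j$ have count $n_{(j)}$ and probability $p_j\ge ch$. By Bernstein's inequality, $n_{(j)}/(n_2p_j)\to_p1$ uniformly in $j$. We work on events, of probability approaching one, on which this convergence and Lemma A.1 hold. We write $E_g$ for expectation in (4) at a fixed $g$.

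**Lemma A.2** *Fix a rule and let $\alpha_j=E\int_0^T\phi(t,g_j(t);Y_j^{-i})\,dt$. The following hold uniformly in $j$.*

*(a) $w\Psi_j$, $w^2H_j$ and $w^2\Xi_j$ have bounded fourth moments.*

*(b) $w_j^2EH_j=\alpha_j\Sigma_j+o(1)$ and $w_jE[\Psi_j-H_j\Delta]=o(h^{1/2})$.*

*(c) Under the conditions of Theorem 3, $\alpha_j=E_{g_j}\int_0^T\phi(t,g_j(t);Y)\,dt+o(1)$. Moreover, both $w_j^2Var(\Psi_j)$ and $w_j^2E\Xi_j$ equal $\Sigma_jE_{g_j}\|\phi\|^2+o(1)$.*

**Proof of Lemma A.2** All sums are over block $j$.

(a) Let $F_i=F(t_i,v_i,z_i)$ with $|F|\le Ce^{-|v|}$. By Lemma A.1(a) and $n|\delta|^2h_jw_j\asymp1$,

$$\Big|\sum Ee_iF_i\Big|\le C,\qquad \sum E|e_i|^p|F_i|\le C_p|\delta|^{p-2}\quad(p\ge2).\tag{A.2}$$

By Rosenthal's inequality, $\sum e_iF_i$, $\sum e_i^2F_i$ and $\sum|e_i|^3F_i$ have bounded moments of every order. Write $f_{li}=f_l(t_i,v_i)$. Expanding $\Phi_l$ around its value at $Y_j$ gives

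$$w_j\Psi_j=\sum_l\Phi_l\sum_i\tilde z_ie_if_{li}-\sum_{l,l'}\partial_{l'}\Phi_l\sum_i\tilde z_ie_i^2f_{li}f_{l'i}+O\Big(\sum_i|e_i|^3e^{-|v_i|}\Big).\tag{A.3}$$

The same expansion applies to $w_j^2H_j$, and $w_j^2|\Xi_j|\le C\sum e_i^2e^{-|v_i|}$. This proves (a).

(b) Observation $i$ is independent of $Y_j^{-i}$. It lies below the border exactly when $v_i\le g_j(t_i)+z_i'\Delta/w_j$. At coordinates $(t,v)$ in the block, $A=A_0(\bar s_j,z)+O(h+w|v|)$. Let $\mathbb E_j$ be expectation over $z$ with weight $A_0(\bar s_j,z)/a(\bar s_j)$. Then (A.1) gives

$$w_jE\Psi_j=c_jE\int_0^T\mathbb E_j\Big[\tilde z\int_{-\infty}^{g_j(t)+z'\Delta/w_j}\phi(t,v;Y_j^{-i})\,dv\Big]dt+O(h),$$

$$w_j^2EH_j=c_jE\int_0^T\mathbb E_j\big[\tilde z\tilde z'\phi(t,g_j(t)+z'\Delta/w_j;Y_j^{-i})\big]dt+O(h),$$

with the same factor $c_j=n_{(j)}Na(\bar s_j)h_jw_j/(np_j)\to1$ in both lines.

By Lemma A.1(c), $\mathbb E_j\tilde z$, $\mathbb E_j\tilde zz'-\Sigma_j$ and $\mathbb E_j\tilde z\tilde z'-\Sigma_j$ are $O(h^{3/4}\log n)$. By Lemma A.1(d), $|\Delta|/w_j=O(h^{1/2}\log^2n)$. Expanding in $\Delta/w_j$, we obtain

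$$w_jE\Psi_j=c_j\alpha_j\Sigma_j\Delta/w_j+O(h^{3/4}\log n),\qquad w_j^2EH_j=c_j\alpha_j\Sigma_j+O(h^{1/2}\log^2n).$$

These imply (b).

(c) Now $\delta\to0$, and the conditional mean of $e_i^2$ given the covariates is $d_i(1+o(1))$. Consider the vector with entries $Y_j(f_l)$ and $\sum\tilde z_ie_if_{li}$. Its means and covariances follow from (A.1). Up to $o(1)$, they are those of $Y(f_l)$ under $g_j$ and of $\Sigma_j^{1/2}\widetilde W(f_l)$, where $\widetilde W$ is a $k$-vector of white noises independent of $Y$. The cross-covariances vanish because $\mathbb E_j\tilde z\to0$.

Lyapunov's condition holds by (A.2). The normal approximation is uniform in $j$, since the means and covariances range over a bounded set. In (A.3), the sums $\sum\tilde z_ie_i^2f_{li}f_{l'i}$ have mean $o(1)$ and variance $O(|\delta|^2)$, and the remainder has mean $O(|\delta|)$. Hence $w_j\Psi_j$ is approximated in law by $\Sigma_j^{1/2}\int\phi(t,v;Y)\,\widetilde W(dt,dv)$. By (a), the variances converge as well.

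The same normal approximation holds for $Y_j^{-i}$. It gives the formula for $\alpha_j$ and, after integrating out observation $i$, the formula for $E\Xi_j$. ■

**Proof of Theorem 1** For any rule, define the bounded matrices

$$\mathcal H_n=r_n^{-2}\sum_jw_j^{-2}\alpha_j\Sigma_j,\qquad \mathcal V_n=r_n^{-2}\sum_jVar(\Psi_j).$$

The number of blocks is of order $1/h$, and $\hat\theta-\theta=H^{-1}\sum_j(\Psi_j-H_j\Delta)$. By Lemma A.2(a,b) and $|\Delta|/w\to0$,

$$r_n^{-2}H=\mathcal H_n+o_p(1),\qquad r_n^{-1}\sum_j(\Psi_j-H_j\Delta)=r_n^{-1}\sum_j(\Psi_j-E\Psi_j)+o_p(1).$$

Suppose that

$$\mathcal H_n\succeq cI_k,\qquad \mathcal V_n\succeq cI_k,\qquad r_n^{-2}\sum_jE\Xi_j=\mathcal V_n+o(1).\tag{A.4}$$

By Lyapunov's theorem, $r_n(\hat\theta-\theta)$ is then conditionally asymptotically normal, with mean zero and variance $\mathcal H_n^{-1}\mathcal V_n\mathcal H_n^{-1}$. By Chebyshev's inequality, $r_n^2\hat V$ differs from this matrix by $o_p(1)$. So (A.4) implies (3) and the eigenvalue bounds.

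It remains to verify (A.4) for the logistic rule. Every $\alpha_j$ is positive. By Lemma A.1(e), at least half of the blocks have $\|g_j\|_\infty\le2C_0$, and so $\alpha_j\ge c$. This gives the first condition. The $\psi_i$ in a block are i.i.d. and $wE\Psi_j\to0$, which gives the third. Finally, the conditional mean of $e_i^2$ is at least $cd_i$. By (A.1), $w_j^2E\Xi_j\succeq cI_k$, which gives the second. ■

For the lower bound, we need a nearly least favorable border whose independent copies can be placed side by side. We first introduce a smoothed version of $J_T$. For $\tau>0$, let

$$k_g(t,v)=\tau^{-1}\mathbf 1[v\le g(t)<v+\tau],\qquad \rho^\tau=E[k_g|Y],$$

$$J_T^\tau(g)=E\|\rho^\tau\|^2=T/\tau-E\|k_g-\rho^\tau\|^2.\tag{A.5}$$

When $\rho$ exists, $\rho^\tau$ is a moving average of it. Hence $J_T^\tau\le\min\{J_T,T/\tau\}$. Define $\kappa^\tau$ like $\kappa_\nu$, with $J_T^\tau$ in place of $J_T$.

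If $g$ is defined on all of $\mathbb R$, then $Y$ is observed on the whole plane, but the integrals defining $J_T$ and $J_T^\tau$ still run over $t\in[0,T]$. "At strength $\lambda$" means that the drift in (4) is multiplied by $\sqrt\lambda$. Both functionals have the following properties.

1. They do not decrease when the strength is raised or a further variable is revealed, by Jensen's inequality.
2. They are invariant under $g\mapsto\pm g+g_0$ for a fixed $g_0$, because $(t,v)\mapsto(t,\pm v+g_0(t))$ preserves area. By property 1, adding an independent random function therefore cannot increase them.
3. They are additive over intervals on which the restrictions of $g$ are independent.

We use the I-MMSE identity (Guo, Shamai and Verdú, 2005; Zakai, 2005). If a bounded $L^2$-valued signal $X$ is observed in white noise at strength $\lambda$, its mutual information with the observation has derivative $\frac12E\|X-E[X|Y]\|^2$ in $\lambda$. Controlling side information by slightly perturbing the experiment is a familiar device; see, for example, Montanari (2008).

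**Lemma A.3** *We have $\kappa_\nu=\sup_\tau\kappa^\tau<\infty$. For every $\kappa'>\kappa_\nu$ there is $\eta>0$ with the following property. For arbitrarily large $T$, some random function $G$ on $\mathbb R$ vanishes outside $[-3,T+3]$ and satisfies $\|G^{(\nu)}\|_\infty\le1-\eta$ and $J_T(G)\le\kappa'T$.*

**Proof of Lemma A.3** Fix small $\eta$ and $\tau$. Along a sequence $T\to\infty$, take random $g\in\mathcal G_T$ with $J_T^\tau(g)\le\kappa^\tau T+o(T)$.

*Rounding the endpoint values.* Let $\xi$ collect the $2\nu$ numbers $g^{(l)}(0)$ and $g^{(l)}(T)$ for $l<\nu$. They are $O(T^{\nu+1})$. Round them to a grid whose mesh is a sufficiently large negative power of $T$, by adding to $g$ a Hermite polynomial of degree $2\nu-1$. This changes $g$ and $g^{(\nu)}$ by at most $T^{-2}$, and $\xi$ now takes at most $T^C$ values.

The change in $k_g$ has squared norm at most $2/(T\tau^2)$. The law of $Y$ given $g$ changes by at most $T^{-1/2}$ in total variation. The last term of (A.5) is a minimum mean squared error over predictors of squared norm at most $T/\tau$. Hence $J_T^\tau(g)$ changes by $o(T)$.

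*Fixing the endpoint values.* At strength $\lambda$, let $F(t,v)=P(g(t)\ge v|Y)$ and $F^\xi(t,v)=P(g(t)\ge v|Y,\xi)$. Apply the I-MMSE identity with and without conditioning on $\xi$, and subtract. The mutual information between $\xi$ and $Y$ then has derivative $\frac12E\|F^\xi-F\|^2$. This information is at most $C\log T$, so some $\lambda\in[1-\eta,1]$ has

$$E\|F^\xi-F\|^2\le C\eta^{-1}\log T.$$

Now $\rho^\tau(t,v)=\{F(t,v)-F(t,v+\tau)\}/\tau$. By orthogonality, revealing $\xi$ at strength $\lambda$ raises $J_T^\tau$ by at most $4\tau^{-2}E\|F^\xi-F\|^2=o(T)$. So for some value of $\xi$, the conditional law of $g$ has $J_T^\tau\le\kappa^\tau T+o(T)$ at strength $\lambda$.

*Joining copies.* Draw $g_0,\dots,g_{2^\nu-1}$ independently from this conditional law. Let $\sigma_l=\pm1$ according to the parity of the binary digit sum of $l$. Prouhet's identity states that $\sum_{l<2^\nu}\sigma_lp(l)=0$ for every polynomial $p$ of degree below $\nu$.

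Let $G_1$ vanish on $(-\infty,0]$, have $\nu$th derivative $\sigma_lg_l^{(\nu)}(t-lT)$ on $[lT,(l+1)T]$, and have $\nu$th derivative zero beyond $T'=2^\nu T$. The moments of $g_l^{(\nu)}$ of order below $\nu$ are determined by $\xi$. Taylor's formula and Prouhet's identity thus show that $G_1=0$ beyond $T'$.

On the $l$th interval, $G_1$ equals $\sigma_lg_l(t-lT)$ plus a nonrandom polynomial. Properties 2 and 3 give $J_{T'}^\tau(G_1)\le\kappa^\tau T'+o(T')$ at strength $\lambda$.

*Removing the smoothing.* Let $\varphi$ be a smooth bump that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. With independent $b_j$ uniform on $[-1,1]$, set

$$G_2(t)=G_1(t)+\eta\sum_{j=0}^{\lceil T'\rceil}b_j\varphi(t-j).$$

By property 2, $J_{T'}^\tau(G_2)\le J_{T'}^\tau(G_1)$.

Let $|t-j|\le1/2$, and condition on $G_1$, on all coefficients other than $b_j$, and on an observation at strength one. The density of $G_2(t)$ is then a translate of the posterior density $p^*$ of $\eta b_j$. By the change of coordinates in property 2, the law of $p^*$ does not depend on $j$, $T$ or the conditioning variables. Also $E\int(p^*)^2<\infty$, because the likelihood ratios for $b_j$ have bounded positive and negative moments.

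Consequently, the expected squared $L^2$ distance $\omega_\eta(\tau)$ between $p^*$ and its moving average tends to zero with $\tau$. The density $\rho(t,\cdot)$ at strength $\lambda$ is a conditional expectation of the translate of $p^*$. Jensen's inequality gives $E\|\rho-\rho^\tau\|^2\le T'\omega_\eta(\tau)$ on $[0,T']$. Hence, at strength $\lambda$,

$$J_{T'}(G_2)/T'\le\big(\sqrt{\kappa^\tau}+\sqrt{\omega_\eta(\tau)}\big)^2+o(1).$$

*Rescaling.* We have $\|G_2^{(\nu)}\|_\infty\le1+C\eta$. Put $G(t)=G_2(p_1t)/p_2$, where $\lambda p_1p_2=1$ and $(1+C\eta)p_1^\nu/p_2=1-\eta$. Both $p_1$ and $p_2$ are $1+O(\eta)$. This returns the strength to one, gives the required support and derivative bound on an interval of length $T'/p_1$, and multiplies $J$ per unit length by $p_2$.

The restriction of $G$ to that interval belongs to $\mathcal G_{T'/p_1}$ for large $T$, and restricting the observation cannot increase $J$. Therefore

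$$\kappa_\nu\le(1+C\eta)\big(\sqrt{\kappa^\tau}+\sqrt{\omega_\eta(\tau)}\big)^2<\infty.$$

Since $\kappa^\tau\le\kappa_\nu$, both claims follow by choosing first $\eta$ and then $\tau$ small. ■

We next build the prior for Theorem 2, with $a$, $m$ and $\Sigma$ evaluated at $(\theta_0,\gamma_0)$. Fix $\kappa'>\kappa_\nu$, and take $\eta$, a large $T$ and $G$ from Lemma A.3.

Tile $[0,1]$ from the left by intervals $U_j$ with left endpoints $\bar s_j$ and lengths $(T+6)h_j$, where now

$$h_j=(L_0Na(\bar s_j))^{-1/(\nu+1)},\qquad w_j=L_0h_j^\nu.$$

Give $U_j$ the affine coordinate $t\in[-3,T+3]$. Its *core* is $\{0\le t\le T\}$. The components of the rest of $[0,1]$ are *gaps*.

Let $\chi(t)$ be a smooth cutoff that equals one on $[0,T]$ and vanishes outside $[-1,T+1]$. Let $\chi_j^*(s)$ equal one on the $j$th gap and vanish at distance more than $h$ from it. These cutoffs take values in $[0,1]$, and their $\nu$th derivatives are $O(1)$ and $O(h^{-\nu})$ respectively, uniformly in $T$. For large $T$, the $\chi_j^*$ have disjoint supports. Define

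$$g=\sum_jw_j(G_j+b_j\chi)\mathbf 1_{U_j}+w\sum_jb_j^*\chi_j^*.$$

Here the $G_j$ are copies of $G$, the $b_j$ and $b_j^*$ are uniform on $[-\eta',\eta']$, and all are independent. Choose $\eta'$, independently of $T$, so that $\|g^{(\nu)}\|_\infty\le L_0(1-\eta/2)$.

Let $\ell^*=\mathcal D_{L_0}^{-1}\ell$. Take smooth $m_n\to m$ uniformly, with $\|m_n^{(\nu)}\|_\infty=o(r_n)$. For $|\vartheta|\le R_0$, consider

$$\theta=\theta_0+\vartheta\ell^*/r_n,\qquad \gamma=\gamma_0+g-\vartheta\,\ell^{*\prime}m_n/r_n.\tag{A.6}$$

These parameters lie in $\mathcal U$ for large $n$. The parameter $\vartheta$ raises the threshold of observation $i$ by $\vartheta k_i/r_n$, where $k_i=\ell^{*\prime}(z_i-m_n(s_i))$. Let $\partial_i$ denote the derivative with respect to a rise in the threshold of observation $i$ alone.

A *core cell* consists of the observations in one $U_j$, with all the $b^*_j$ treated as known. A *gap cell* consists of the observations in the support of one $\chi_j^*$, with all the $(G_j,b_j)$ treated as known. Let $P_{\rm cell}$ be the density of the responses in a cell given the covariates, averaged over the unknown part of $g$. Define

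$$\Upsilon=w_{\rm cell}\sum_ik_i\,\partial_i\log P_{\rm cell}.$$

The sum runs over the core or the gap itself, and $w_{\rm cell}$ is $w_j$ or $w$ respectively.

**Lemma A.4** *Under the conditions of Theorem 2, the following hold uniformly over cells, $\vartheta$ and the known variables. The variable $\Upsilon$ has mean zero given the covariates, and $E\Upsilon^2\le C$. For all gap cells except the last, $C$ does not depend on $T$. If $\epsilon>0$, the $j$th core cell satisfies*

$$E\Upsilon^2=\ell^{*\prime}\Sigma(\bar s_j)\ell^*\,J_T(G_j+b_j\chi)+o(1).$$

**Proof of Lemma A.4** Let $v_i$ be $q_i$ minus the known part of its threshold, divided by $w_{\rm cell}$. In either type of cell, the unknown part has the form $g^0+b\chi$, where $b$ is uniform and $\chi=1$ on the range of summation. In a gap cell, $g^0=0$ and $\chi$ stands for $\chi_j^*$.

Choose $K>\sup\|g^0+b\chi\|_\infty$. Only observations with $|v_i|<K$ matter. Let $E_*$ refer to the law under which, for these observations, the $\varepsilon_i=(y_i-x_i'\beta)/\sigma$ are independent standard normal. Put $\mu_i=x_i'\delta/\sigma$ and $\zeta_i=\exp(\mu_i\varepsilon_i-\mu_i^2/2)-1$. The likelihood ratio of a border $\tilde g$ is

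$$Z(\tilde g)=\prod_{i:\,-K<v_i\le\tilde g(t_i)}(1+\zeta_i).$$

Let $\bar Z$ be its prior average. Differentiating the integral over $b$ gives $\Upsilon=\bar M/\bar Z$, where $\bar M$ is the average over $g^0$ of

$$M(g^0)=\frac1{2\eta'}\sum_ik_i\zeta_i\,\mathbf 1[|b_{(i)}|<\eta']\,Z^{-i}(g^0+b_{(i)}\chi),\qquad b_{(i)}=v_i-g^0(t_i).\tag{A.7}$$

Here $Z^{-i}$ omits factor $i$. Thus $E\Upsilon^2=E_*[\bar M^2/\bar Z]$.

Order the observations by the value of $b$ at which they enter the product; ties have probability zero. Given the covariates, (A.7) is then a sum of martingale differences under $E_*$. In particular, $\Upsilon$ has conditional mean zero.

Let $\Lambda=\sum\mu_i^2\mathbf 1[|v_i|<K]$, summed over the cell. The $\mu_i$ are bounded and $E\Lambda\le CNhw=C$, so all exponential moments of $\Lambda$ are bounded. Given the covariates, for every integer $p$,

$$E_*Z(\tilde g)^p\le e^{p(p-1)\Lambda/2},\qquad (E_*\zeta_i^4)^{1/4}\le C|\mu_i|.$$

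By Jensen's inequality, all moments of $1/\bar Z$ are bounded. By the Burkholder and Minkowski inequalities, $E_*\bar M^4\le CE[\Lambda^2e^{C\Lambda}]\le C$. Hence $E\Upsilon^2\le C$. The constant depends on $T$ only through $K$ and the length of the cell in units of $h$. Both are bounded independently of $T$ in all gap cells but the last.

Now let $\epsilon>0$ and take a core cell. Partition $[-\eta',\eta']$ with mesh $\iota$. Define $\bar M_\iota$ by rounding $b_{(i)}$ down to the grid inside $Z^{-i}$ in (A.7). It is also bounded in $L^4$. For each $g^0$, martingale orthogonality bounds the mean squared rounding error by

$$CE\Big[e^{C\Lambda}\sum_{i\ne i'}\mu_i^2\mu_{i'}^2\,\mathbf 1[i\text{ and }i'\text{ enter in the same grid interval}]\Big]\le C\iota.$$

By interpolation and Hölder's inequality, $E_*[(\bar M-\bar M_\iota)^2/\bar Z]\to0$ as $\iota\to0$, uniformly in $n$.

For fixed $\iota$, $\bar M_\iota$ is a prior average of finitely many products of values of $Z$ and increments of

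$$X(\tilde g)=\sum_{i\in\text{core}}k_i\zeta_i\mathbf 1[-K<v_i\le\tilde g(t_i)].$$

Both $Z$ and $X$ have mean squared increments at most $C\|\tilde g_1-\tilde g_2\|_\infty$, and the prior is carried by a compact set. The prior averages can therefore be approximated in $L^1$ by finite sums, uniformly in $n$.

Take any sequence of cells with $\bar s_j\to s$. Measures that put masses $\mu_i^2$, $k_i\mu_i^2$ and $k_i^2\mu_i^2$ at $(t_i,v_i)$ converge in probability, on each bounded Borel set, to $1$, $0$ and $\ell^{*\prime}\Sigma(s)\ell^*$ times Lebesgue measure. Indeed, their means converge because $Na(\bar s_j)h_jw_j=1$ and $m_n\to m$, and their variances are $O(|\delta|^2)$.

It follows that $Z$ converges in finite-dimensional distributions to the likelihood ratio process of (4). Jointly, $X$ converges to $(\ell^{*\prime}\Sigma(s)\ell^*)^{1/2}$ times the integrals of an independent white noise $\widetilde W$. In the limit,

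$$\frac{\bar M_\iota}{\bar Z}=(\ell^{*\prime}\Sigma(s)\ell^*)^{1/2}\int_{[0,T]\times\mathbb R}\rho_\iota\,d\widetilde W,$$

where $\rho_\iota(t,v)$ is the average over $g^0$ of

$$\frac{\mathbf 1[|b|<\eta']\,Z(g^0+\lfloor b\rfloor_\iota\,\chi)}{2\eta'\bar Z},\qquad b=v-g^0(t),$$

and $\lfloor b\rfloor_\iota$ is $b$ rounded down. Without the rounding, this is Bayes' formula for $\rho(t,v)$.

By uniform integrability, $E_*[\bar M_\iota^2/\bar Z]\to\ell^{*\prime}\Sigma(s)\ell^*E\|\rho_\iota\|^2$. The limiting $Z$ is continuous in every $L^p$, so $E\|\rho_\iota\|^2\to J_T(G_j+b_j\chi)$ as $\iota\to0$. The sequences of cells, of $\vartheta$ and of known variables were arbitrary, so the convergence is uniform. ■

**Proof of Theorem 2** Let $P_\vartheta$ be the density of all the responses given the covariates under (A.6), averaged over $g$. It is a finite linear combination of orthant probabilities of $(g(s_1),\dots,g(s_n))$.

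Each $g(s_i)$ has a bounded density, so these probabilities are Lipschitz in the $n$ thresholds. By Rademacher's theorem they are differentiable almost everywhere. Since the $q_i$ have densities, $P_\vartheta$ is Lipschitz in $\vartheta$, and its score is almost surely

$$r_n^{-1}\sum_ik_i\partial_i\log P_\vartheta=\mathcal S_{\rm core}+\mathcal S_{\rm gap}.$$

The two terms collect the observations in cores and in gaps.

For $s_i$ in a core, $g(s_i)$ still has a bounded density given all the $b_j^*$. We may therefore differentiate under the integral over these variables. This shows that $\mathcal S_{\rm core}$ is the conditional expectation, given the data, of $r_n^{-1}\sum\Upsilon/w_j$ summed over core cells. In the same way, $\mathcal S_{\rm gap}$ is the conditional expectation of $r_n^{-1}\sum\Upsilon/w$ summed over gap cells.

In each sum, the terms are independent and centered given the covariates and the known variables. There are $O(1/(Th))$ cells. Lemma A.4 gives

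$$E\mathcal S_{\rm gap}^2\le C/T+o(1),\qquad E\mathcal S_{\rm core}^2=O(1),$$

with $C$ independent of $T$. If $\epsilon>0$, then $J_T(G_j+b_j\chi)\le\kappa'T$ by property 2, and so

$$E\mathcal S_{\rm core}^2\le\kappa'\sum_j\frac{Th_j}{r_n^2h_jw_j^2}\,\ell^{*\prime}\Sigma(\bar s_j)\ell^*+o(1)\le\kappa'\ell^{*\prime}\mathcal D_{L_0}\ell^*+o(1).$$

The last step is a Riemann sum, with $(r_n^2h_jw_j^2)^{-1}=L_0^{-1/(\nu+1)}a(\bar s_j)^{(2\nu+1)/(\nu+1)}$.

Put $V=\ell'\mathcal D_{L_0}^{-1}\ell$, so that $V=\ell'\ell^*=\ell^{*\prime}\mathcal D_{L_0}\ell^*$. The largest Fisher information $I_n$ over $|\vartheta|\le R_0$ is bounded. For $\epsilon>0$,

$$\limsup_nI_n\le\big(\sqrt{\kappa'V}+\sqrt{C/T}\big)^2.$$

The van Trees inequality (Gill and Levit, 1995) applies to densities that are absolutely continuous in $\vartheta$ and have a centered score. Under the prior density $R_0^{-1}\cos^2(\pi\vartheta/2R_0)$, it bounds the Bayes mean squared error for $\vartheta$ below by $(I_n+\pi^2/R_0^2)^{-1}$.

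Now $r_n\ell'(\theta-\theta_0)=V\vartheta$. Clipping an estimator of $\vartheta$ to $[-R_0,R_0]$ does not increase its error and makes that error at most $2R_0$. Hence, for $R\ge4R_0^2V^2$, the minimax risk in (6) is at least

$$V^2/(I_n+\pi^2/R_0^2).$$

This proves positivity. For $\epsilon>0$, let $n$, $T$ and $R_0$ tend to infinity in that order. Then (6) is at least $V/\kappa'$ for every $\kappa'>\kappa_\nu$.

Theorem 1 shows that (6) is finite, so $\kappa_\nu>0$. Letting $\kappa'\downarrow\kappa_\nu$ gives the stated bound. Finiteness of $\kappa_\nu$ is part of Lemma A.3. ■

For the upper bound, we evaluate a rule as a forecast of the border by the quadratic score (see Gneiting and Raftery, 2007):

$$S(\phi,g)=2\int_0^T\phi(t,g(t);Y)\,dt-\|\phi\|^2.$$

**Lemma A.5** *For every $\kappa''<\kappa_\nu$ there is $\tau>0$ with the following property. For all large $T$, some rule satisfies $E_gS(\phi,g)\ge\kappa''T$ for every $g\in\mathcal G_T$, and $S(\phi,g)\ge-T/\tau$ for every $g$.*

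**Proof of Lemma A.5** By Lemma A.3, choose $\tau$ with $\kappa^\tau>\kappa''$. Let $\mathcal R$ be the convex set of rules with $\phi\ge0$ and $\|\phi\|^2\le T/\tau$. Every such rule satisfies the second inequality.

Fix a prior on $\mathcal G_T$. Let $K_\tau(v)=\tau^{-2}(\tau-|v|)_+$ and $\phi^*(t,v)=E[K_\tau(v-g(t))|Y]$. Since $\int k_gk_{\tilde g}\,dv=K_\tau(g(t)-\tilde g(t))$, we have $E\int\phi^*(t,g(t))\,dt=J_T^\tau(g)$. Also $\|\phi^*\|\le\|\rho^\tau\|$, because $\phi^*$ is a moving average of $\rho^\tau$. Hence $ES(\phi^*,g)\ge J_T^\tau(g)$.

This score can be approached within $\mathcal R$. Partition the compact set $\mathcal G_T$ into finitely many pieces of small diameter, with representatives $g_l$. Approximate $K_\tau(v-g_l(t))$ uniformly by smooth nonnegative functions $f_l$ with a common compact support. Approximate the posterior probabilities of the pieces in $L^1$ by a smooth simplex-valued function of finitely many coordinates of $Y$, using martingale convergence and mollification. The resulting mixture of the $f_l$ belongs to $\mathcal R$, since $\int K_\tau^2=2/(3\tau)$.

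The expected score is concave in $\phi$. It is affine and weakly continuous in the prior, and the priors on $\mathcal G_T$ form a compact convex set. Under these conditions, Fan's (1953) minimax theorem allows the supremum and the infimum to be exchanged. Thus

$$\sup_{\phi\in\mathcal R}\inf_{g\in\mathcal G_T}E_gS(\phi,g)\ge\inf_{\text{priors}}J_T^\tau(g),$$

and the right side exceeds $\kappa''T$ for all large $T$. ■

**Proof of Theorem 3** We return to the blocks of Section 2. Take $0<\kappa''<\kappa_\nu$ and the rule of Lemma A.5. By Lemma A.2(c),

$$2\mathcal H_n-\mathcal V_n=r_n^{-2}\sum_jw_j^{-2}\,\Sigma_j\,E_{g_j}S(\phi,g_j)+o(1).$$

By Lemma A.1(e) and Markov's inequality, the fraction of blocks with $g_j\notin\mathcal G_T$ is at most $C_0/T$. By Lemma A.1(c),

$$r_n^{-2}\sum_jTw_j^{-2}\Sigma_j=(1-\varrho)^{(2\nu+1)/(\nu+1)}\mathcal D_L+o(1).$$

Consequently,

$$2\mathcal H_n-\mathcal V_n\succeq\kappa''(1-\varrho)^2\mathcal D_L-\Big\{\frac{C(\kappa''+1/\tau)}{T}+o(1)\Big\}I_k,$$

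where $C$ does not depend on $T$ or $\phi$. Choose $\varrho$ small and $\kappa''$ close to $\kappa_\nu$, and then choose $T$ large. For large $n$, the right side is at least $(1+\eta/2)^{-1}\mathcal I$.

This gives the first condition in (A.4), and Lemma A.2(c) gives the third. For the second, note that $\alpha_j\ge c$ whenever $g_j\in\mathcal G_T$. The rule takes values in a finite-dimensional space of bounded continuous functions, so $\sup|\phi|\le C\|\phi\|$. Hence $E_{g_j}\|\phi\|^2\ge c$ on those blocks, and $\mathcal V_n\succeq cI_k$. Thus (3) holds.

Finally, $(\mathcal H_n-\mathcal V_n)\mathcal V_n^{-1}(\mathcal H_n-\mathcal V_n)\succeq0$ implies

$$\mathcal H_n\mathcal V_n^{-1}\mathcal H_n\succeq2\mathcal H_n-\mathcal V_n\succeq(1+\eta/2)^{-1}\mathcal I.$$

Invert this inequality and use $r_n^2\hat V=\mathcal H_n^{-1}\mathcal V_n\mathcal H_n^{-1}+o_p(1)$. ■

**Proof of Corollary 1** Theorem 3 bounds the upper limit by $1+\eta$ for every $R$ and $\eta$. For the lower bound, apply Theorem 2 at $(\theta_0,\gamma_0)=(0,0)$, where $L_0=L$. Then shrink $\mathcal U$, using the continuity of $\mathcal I$ in the sup norm. ■

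**Proof of Theorem 4** The lattice splits into a fixed number $M_0$ of classes of mutually independent observations. For identically distributed summands $\xi_i$, Hölder's inequality gives

$$E\exp\Big(\lambda\sum\xi_i\Big)\le(Ee^{M_0\lambda\xi_1})^{n_1/M_0}.$$

Variance bounds likewise change only by a constant factor. The five subsamples are independent, so Lemma A.1 holds with different constants.

Condition on the pilot samples only. Under the logistic rule, each summand in (2) is a function of one observation. The mean calculations in Lemma A.2(b) and the lower bounds on $\mathcal H_n$ and $E\Xi_j$ therefore hold, with $n_2$ in place of $n_{(j)}/p_j$.

For neighboring $i\ne i'$, truncate the errors at $\log n$ and use the bounded joint density. This gives $w^2E|\psi_i||\psi_{i'}|\le C|\delta|^2w^2\log^2n$, and the product of the means obeys the same bound. The covariances thus contribute $O(hNw^2\log^2n)=O(w\log^2n)=o(1)$ to $Var(r_n^{-1}\sum\psi_i)$.

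By (A.2), the entries of $r_n^{-2}H$ and $r_n^{-2}\sum\psi_i\psi_i'$ have variance $O(h)$, and $\sum E|\psi_i/r_n|^3=O(h^{1/2})$. For a field of fixed finite range, the normal approximation error of a standardized sum is at most a constant times the sum of its absolute third moments (Chen and Shao, 2004). The conclusion follows as in the proof of Theorem 1. ■
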